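\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}

\newcommand\A{\mathbb A}
\newcommand\F{\mathbb F}
\newcommand\scrA{{\mathscr A}}
\newcommand\scrE{{\mathscr E}}
\newcommand\scrH{{\mathscr H}}
\newcommand\scrN{{\mathscr N}}
\newcommand\scrR{{\mathscr R}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{main}[theorem]{Theorem (Main)}
\newtheorem{corol-main}[theorem]{Corollary (Main)}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}[theorem]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof-claim}{\noindent\textbf{Proof of the Claim.} }{\ \rule{0.5em}{0.5em}\medskip}
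\renewcommand{\labelenumi}{$\roman{enumi})$}
\numberwithin{equation}{section}

\begin{document}

\title[Evaluable functions and VC-dimension]{Evaluable Functions and Asymptotic VC-Dimension of Neural Networks with rational activation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pardo and Sebasti\'an used the Erzeugungsgrad to bound from above the growth function of neural networks with a rational activation function $\varphi$ over an algebraically closed field. We determine the largest VC-dimension of such networks with $N$ edges and depth $\ell$, up to a factor $1+o(1)$ as $\ell$ and $N/\ell$ grow, for every non-affine $\varphi$ and in every characteristic. It is $\frac12N\ell\log_2(N/\ell)$ whenever $\varphi$ has a pole, and $N\ell\log_2 d$ when $\varphi$ is a non-additive polynomial of degree $d$. Hence the Erzeugungsgrad bound is attained, leading constant included. Since the classifiers test equalities, approximate computation is of no use in the lower bounds. We prove instead an exact universality theorem: the networks evaluate all multivariate rational functions if and only if $\varphi$ has a pole and $\varphi''\neq0$. In characteristic zero five hidden layers suffice, and two suffice for polynomials.
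\end{abstract}

\maketitle

\section{Introduction}

In \cite{PS}, L. M. Pardo and D. Sebasti\'an showed that the VC-dimension of a constructible family of classifiers over an algebraically closed field $K$ is bounded, essentially, by the Krull dimension of the parameter space times the logarithm of an Erzeugungsgrad. They applied this to neural networks whose activation is a rational function $\varphi\in K(T)$, with emphasis on the case where divisions cannot be avoided. Their results on these networks are one-sided: the evaluable functions are contained in $K(X_1,\ldots,X_n)$, and the growth function is bounded from above. The present manuscript answers the question that this leaves:

\emph{Which functions does a given rational activation evaluate, and how much VC-dimension does a pole add?}

For networks with $L$ nodes, fan-in at most $S$, depth $\ell$ and $\deg(\varphi)=d$, Subsection 5.5 of \cite{PS} yields a VC-dimension in $O(LS(\ell\log(dS)+\log(LS)))$. We know of no lower bound in this setting beyond those coming from linear families (for which see \cite{GKNS}). Over the reals, with classifiers given by signs, much more is known. For $N$ parameters, A. Sakurai obtained the order $N\ell\log d$ for polynomial activations (\cite{Sakurai}; see also \cite{GJ}, \cite{RV}). For the ReLU, the VC-dimension lies between constant multiples of $N\ell\log(N/\ell)$ and $N\ell\log N$ (\cite{BHLM}). These results do not identify leading constants.

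Two difficulties prevent the transfer of the real lower bounds. The first one is that they store many bits in each parameter and read them by comparisons (\cite{KS}, \cite{BMM}, \cite{BHLM}), and $K$ has no order. The second one is that they pass from one activation to another by approximation, which preserves signs but not zeros. To shatter $s$ points, a vector of $N$ parameters must typically satisfy about $s/2$ equations. When $s$ is much larger than $N$ these systems are overdetermined, and one might expect them to be solvable only for very special $\varphi$.

We overcome the second difficulty in Section \ref{evaluable:sec}, by showing that every $\varphi$ with a pole satisfies enough exact identities. Some cases are known. In characteristic zero, shifted copies of a non-linear polynomial yield the product. For $\varphi=1/T$, Hua's identity yields the square, and H. T. Kung observed that partial fractions compute high powers in few parallel steps (\cite{Kung}). On the other hand, shifted copies of a negative power do not yield the product (\cite{DM}, Appendix F). The geometry of networks with activation $1/T$ is studied in \cite{GRZ}, while the results on general rational or definable activations in \cite{Telgarsky}, \cite{BNT}, \cite{TT} and \cite{Kratsios} concern approximation. In model theory, multiplication in $\mathbb C$ is known to be definable from addition and any non-linear constructible set (\cite{MP}). Such a definition may use quantifiers, whereas a network can only compose.

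We overcome the first difficulty in Section \ref{VC:sec}, by storing bits in roots of unity of square-free order. The same section contains the matching upper bounds. Section \ref{basic:sec} collects three elementary lemmas.

\subsection{Summary of the manuscript}

Throughout, $K$ is an algebraically closed field and $p$ is its characteristic exponent, so that $p=1$ in characteristic zero. We fix $\varphi\in K(T)$ which is not a polynomial of degree at most $1$. Its degree $d$ is the larger of the degrees of its coprime numerator and denominator. We say that $\varphi$ \emph{has a pole} if $\varphi\notin K[T]$. We say that $\varphi$ is \emph{additive} if it is a polynomial whose non-constant monomials have powers of $p$ as exponents; this only happens for $p>1$. Constants in $O(\cdot)$ depend only on $K$ and $\varphi$.

\begin{definition}[{\bf $\varphi$-network}]
A $\varphi$-network $\scrN$ of depth at most $\ell$ is a directed acyclic graph with sources $1,X_1,\ldots,X_n$ of depth $0$, hidden nodes with depths in $\{1,\ldots,\ell\}$, and one output node. Every edge carries a parameter. A hidden node reads a non-empty set of nodes of smaller depth and applies $\varphi$ to the linear combination given by its parameters. The output node returns the linear combination of the nodes that it reads.

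An instance of $\scrN$ is a choice $\underline a$ of the parameters in $K$. Its domain is the Zariski open set of those $x\in\A^n(K)$ at which no hidden node receives a pole of $\varphi$. The instance evaluates $f\in K(X_1,\ldots,X_n)$ if its domain is non-empty and its output agrees with $f$ there. In that case $f$ is called evaluable.
\end{definition}

This is the model of Section 5 of \cite{PS} with a linear output node (see Remark \ref{conventions:rmk}). Adapting the notation there, we write $K_\circ^{(n)}[\varphi]$ for the space of evaluable functions. Our first result describes it.

\begin{main}[{\bf Exact universality}]\label{universal:thm}
Let $n\geq2$.
\begin{enumerate}
\item $K_\circ^{(n)}[\varphi]=K(X_1,\ldots,X_n)$ if and only if $\varphi$ has a pole and $\varphi''\neq0$. In this case, the result of a straight-line program with divisions of size $s$ and depth $\tau$ is evaluable with $O(s)$ edges and depth $O(\tau)$.
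\item If $p=1$ and $\varphi$ has a pole, every polynomial is evaluable in depth $2$ and every rational function in depth $5$.
\item If $p>1$ and $\varphi$ has a pole, then for every rational function $f$ some power $f^{p^e}$ is evaluable.
\end{enumerate}
\end{main}

The statement fails over $\mathbb R$: for $\varphi=1/(1+T^2)$, every real instance evaluates an affine function plus a bounded one.

\begin{definition}[{\bf Extremal VC-dimension}]
The classifier of an instance $\underline a$ takes the value $1$ at $x$ if $x$ is in its domain and the output at $x$ is non-zero, and the value $0$ otherwise. Let $\scrH(\scrN)$ be the family of these classifiers. We denote by $\VC_\varphi(N,\ell)$ the maximum of $\dim_{VC}(\scrH(\scrN))$ over all $\varphi$-networks with at most $N$ edges, depth at most $\ell$ and any number of variables.
\end{definition}

\begin{main}[{\bf Asymptotic VC-dimension}]\label{VC:thm}
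As $\min\{\ell,N/\ell\}\to\infty$, the following holds.
\begin{enumerate}
\item If $\varphi$ has a pole, then $\VC_\varphi(N,\ell)\sim\frac12\,N\ell\log_2(N/\ell)$.
\item If $\varphi$ is a non-additive polynomial, then $\VC_\varphi(N,\ell)\sim N\ell\log_2 d$.
\item If $\varphi$ is additive, then $\VC_\varphi(N,\ell)\sim N\ell\log_q d$, where $q$ is the largest power of $p$ such that all positive exponents in $\varphi$ are powers of $q$.
\end{enumerate}
\end{main}

Thus one pole raises the VC-dimension by a factor of order $\log(N/\ell)$. The leading term then depends neither on $\varphi$ nor on the characteristic.

Finally, we return to the Erzeugungsgrad. Let $\Omega$ be the affine space of parameters of a network, and let $V\subseteq\Omega\times\A^n(K)$ be the set of pairs $(\underline a,x)$ classified as $1$. Recall that $\grad(V)$ is the least total degree of a finite family of irreducible varieties whose Boolean algebra contains $V$. It is proved in Subsection 4.2 of \cite{PS} that at most $(1+s\grad(V))^{\dim(\Omega)}$ dichotomies are induced on $s$ points. The resulting bound on the VC-dimension is asymptotically an equality:

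\begin{corol-main}\label{grad:corol}
Assume that $\varphi$ has a pole and that $\scrN$ attains $\VC_\varphi(N,\ell)$. As $\min\{\ell,N/\ell\}\to\infty$,
$$\dim_{VC}(\scrH(\scrN))\sim\dim(\Omega)\cdot\log_2(\grad(V)).$$
\end{corol-main}

\section{Basic notions and preparatory results}\label{basic:sec}

\subsection{Univariate rational functions}

A \emph{dilate} of $f\in K(W)$ is a function $f(\lambda W)$ with $\lambda\in K^*$. Expansions are taken at infinity, in $K((W^{-1}))$, and $O(W^{-r})$ stands for a series with exponents at most $-r$. We write $\mu_m$ for the group of $m$-th roots of unity in $K$. A choice is \emph{generic} if it avoids a proper Zariski closed set.

\begin{lemma}\label{vandermonde:lemma}
Let $Z$ be a finite set of integers and $j\in Z$. Some linear combination of $\sharp(Z)$ dilations fixes $W^j$ and annihilates $W^i$ for all $i\in Z\setminus\{j\}$.
\end{lemma}
\begin{proof}
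Choose $\lambda\in K^*$ such that the powers $\lambda^i$, $i\in Z$, are distinct. The dilations by $1,\lambda,\ldots,\lambda^{\sharp(Z)-1}$ give an invertible Vandermonde system.
\end{proof}

In particular, if $\varphi$ is a polynomial, each of its monomials is a linear combination of dilates of $\varphi$.

\begin{lemma}\label{fibres:lemma}
If $R\in K(W)$ has a pole of order at most $d$, then in all but finitely many fibres of $R$ all multiplicities are at most $d$.
\end{lemma}
\begin{proof}
Write $R=R_1^{q}$, with $q$ a power of $p$ and $R_1'\neq0$. Since $q$ divides the order of every pole, $q\leq d$. The map $R_1$ is separable, so it has finitely many ramified fibres.
\end{proof}

\subsection{Substitutions and domains}

The functions evaluable in a given depth form a $K$-vector space. If $f,g_1,\ldots,g_r$ are evaluable and the $g_i$ are algebraically independent, then $f(g_1,\ldots,g_r)$ is evaluable, and depths add. For arbitrary $g_i$, the composite instance could have empty domain. The next lemma deals with this, and it also keeps fan-ins bounded under repeated substitution.

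\begin{lemma}\label{gadget:lemma}
Let $Q$ be a power of $p$, and assume that $(X_1X_2)^Q$ is evaluable in depth $\delta$. Then there is a network of depth $\delta$, whose output node reads no variable, such that every finite subset of $K^2$ lies in the domain of some instance evaluating $(X_1X_2)^Q$. The same holds for $T^{-Q}$ and finite subsets of $K^*$.
\end{lemma}
\begin{proof}
Let $F$ be the given instance. For the product, take
$$F(X_1+\alpha,X_2+\beta)-F(X_1+\alpha,\beta)-F(\alpha,X_2+\beta)+F(\alpha,\beta).$$
This evaluates $(X_1X_2)^Q$, and the contributions of the edges from the variables to the output cancel. For generic $(\alpha,\beta)$, its domain contains a given finite set. For the inverse, take $u_1F(\lambda_1T)+u_2F(\lambda_2T)$, where $(\lambda_1,\lambda_2)$ is generic, $u_1\lambda_1+u_2\lambda_2=0$ and $u_1\lambda_1^{-Q}+u_2\lambda_2^{-Q}=1$.
\end{proof}

Under the hypothesis of the lemma, $(fg)^Q$ is therefore evaluable whenever $f$ and $g$ are.

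\section{Functions evaluable with a rational activation function}\label{evaluable:sec}

If $a$ is a pole of $\varphi$ and $F$ vanishes at infinity, then $\varphi(a+F)$ has a non-constant polynomial part. It also has unwanted finite poles. We remove them by linear algebra over the group algebra of $K^*$.

\subsection{Cancelling poles by dilations}

\begin{lemma}\label{cancel:lemma}
Let $J$ be an infinite arithmetic progression of positive integers and let $\kappa,C$ be positive integers. There is a constant $C'=C'(J,\kappa,C)$ with the following property. Let $(f_j)_{j\in J}$ be a family in $K(W)$ such that, for every $j\in J$:
\begin{enumerate}
\item $\deg(f_j)\leq Cj$;
\item the poles of $f_j$ in $K^*$ have order at most $\kappa$;
\item $W^j$ has a non-zero coefficient in the polynomial part of $f_j$.
\end{enumerate}
Then, for some $j\in J$ with $j\leq C'$, the monomial $W^j$ is a linear combination of at most $C'$ dilates of functions $f_i$ with $i\leq C'$.
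\end{lemma}

\begin{proof}
The commutative group algebra $\scrA:=K[K^*]$ acts on $K(W)$ by $[x]f:=f(W/x)$. The \emph{length} of an element of $\scrA$ is its number of terms. For $M\in\scrA$ we have $MW^j=\chi_j(M)W^j$, where $\chi_j:\scrA\to K$ is the algebra morphism given by $\chi_j([x])=x^{-j}$. By partial fractions, every $f$ satisfying $ii)$ can be written uniquely as
$$f=\Lambda(f)+\sum_{k=1}^{\kappa}\alpha_k(f)\,(W-1)^{-k},$$
with $\Lambda(f)\in K[W,W^{-1}]$ and $\alpha(f):=(\alpha_1(f),\ldots,\alpha_\kappa(f))\in\scrA^\kappa$. Both $\Lambda$ and $\alpha$ are $\scrA$-linear.

Write $J=\{j_0+i\omega:\ i\geq0\}$ and consider the idempotent
$$E:=\frac1{\sharp(\mu_\omega)}\sum_{\zeta\in\mu_\omega}\zeta^{j_0}[\zeta].$$
It is well defined because $\sharp(\mu_\omega)$ is prime to $p$. It satisfies $\chi_j(E)=1$ for $j\in J$, and $[\zeta]E=\zeta^{-j_0}E$ for $\zeta\in\mu_\omega$. Put $g_j:=Ef_j$. The exponents of $\Lambda(g_j)$ lie in $[-Cj,Cj]$ and include $j$. The entries of $\alpha(g_j)$ belong to $E\scrA$ and have length at most $\omega Cj$.

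\begin{claim}
If $M\in E\scrA$ is non-zero and has length $t$, then among any $t$ consecutive elements of $J$ there is one with $\chi_j(M)\neq0$.
\end{claim}
\begin{proof-claim}
Since $M=EM$, we can write $M=E\sum_xb_x[x]$, where the sum is non-empty, has at most $t$ terms with $b_x\neq0$, and the $x$ lie in distinct cosets of $\mu_\omega$. Then $\chi_{j_0+i\omega}(M)=\sum_xb_xx^{-j_0}(x^{-\omega})^i$. The elements $x^{-\omega}$ are distinct and non-zero, so Vandermonde's determinant gives the claim.
\end{proof-claim}

We now select indices $j_1<j_2<\cdots$ in $J$. Assume that $j_1,\ldots,j_r$ have been chosen so that the matrix with rows $\alpha(g_{j_1}),\ldots,\alpha(g_{j_r})$ has a non-zero $r\times r$ minor $M$. We start with $r=0$ and $M=1$; for $r\geq1$ we have $M\in E\scrA$. Let $j$ be the least element of $J$ which exceeds $Cj_1,\ldots,Cj_r$ and satisfies $\chi_j(M)\neq0$. Append the row $\alpha(g_j)$. If the new matrix has a non-zero minor of order $r+1$, put $j_{r+1}:=j$ and continue.

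As there are $\kappa$ columns, for some $r\leq\kappa$ there is no such minor. Adjoin an arbitrary column to the columns of $M$ and expand along it. The determinant is zero, and the cofactors do not depend on the adjoined column. We obtain signed $r\times r$ minors $M_1,\ldots,M_r$ with
$$M\alpha(g_j)+\sum_{i=1}^rM_i\,\alpha(g_{j_i})=0.$$
Hence $h:=Mg_j+\sum_iM_ig_{j_i}$ is a Laurent polynomial, with exponents in $[-Cj,Cj]$. Since $j>Cj_i$ for all $i$, the coefficient of $W^j$ in $h$ is $\chi_j(M)$ times its coefficient in $\Lambda(g_j)$. It is therefore non-zero. By Lemma \ref{vandermonde:lemma}, $W^j$ is a linear combination of $2Cj+1$ dilates of $h$.

It remains to check uniformity. A minor of order $r$ whose rows have indices at most $j$ has length at most $r!(\omega Cj)^r$. By the claim, each selected index is thus bounded in terms of the previous one and of $(J,\kappa,C)$. At most $\kappa+1$ indices are selected. Hence all indices and all lengths above are bounded in terms of $(J,\kappa,C)$.
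\end{proof}

\subsection{High powers in two layers}

In this subsection $\varphi$ has a pole $a\in K$, with principal part $\sum_{k=1}^dc_k(T-a)^{-k}$. Let $\gamma_i$ be the coefficient of $T^{-i}$ in the expansion of $\varphi$. Since $\varphi$ is not a polynomial, $\gamma_i\neq0$ for some $i\geq1$.

Let $\scrE$ be the set of integers $r\geq1$ such that $T^{-r}$ occurs in the expansion of $\varphi(T+c)$ for some $c\in K$. The coefficient in question is $\sum_{i=1}^r\gamma_i\binom{r-1}{i-1}(-c)^{r-i}$. Thus $r\in\scrE$ as soon as $\gamma_i\binom{r-1}{i-1}\neq0$ for some $i\geq 1$. Given $i\geq1$ with $\gamma_i\neq0$, let $\rho:=1$ if $p=1$, and let $\rho>i$ be a power of $p$ otherwise. Define
$$I_i:=\{r>d+i+\rho\;:\;r\equiv i\pmod\rho\}.$$
In characteristic zero all $r\geq i$ lie in $\scrE$. If $p>1$, Lucas' theorem gives $\binom{r-1}{i-1}=1$ and $\binom r{i-1}=i$ in $K$ for $r\in I_i$. In both cases,
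\begin{equation}\label{progressions:eqn}
I_i\subseteq\scrE,\qquad\text{and}\qquad I_i+1\subseteq\scrE\ \text{ if $i\neq0$ in $K$}.
\end{equation}

\begin{proposition}\label{powers:prop}
Let $k$ satisfy $c_k\neq0$, and let $I$ be an infinite arithmetic progression of integers larger than $d$. There is a constant $C$ with the following property. For every $m\geq1$ prime to $p$ with $mI\subseteq\scrE$, there is $r\in I$, $r\leq C$, such that $T^{kmr}$ is a linear combination of at most $C$ functions $\varphi(a+F_s)$. Here each $F_s$ is a non-constant linear combination of at most $Cm$ functions $\varphi(\lambda T+c)$ with $\lambda\neq0$.
\end{proposition}

\begin{proof}
Fix $r\in I$ and choose $c$ such that $T^{-mr}$ occurs in $\varphi(T+c)$. Define $S\in K(W)$ by
$$S(T^m)=\sum_{\zeta\in\mu_m}\varphi(\zeta T+c).$$
The right hand side has degree at most $md$, so $\deg(S)\leq d$. This bound does not involve $m$, and it is the source of the uniformity in $m$. The monomial $W^{-r}$ occurs in $S$, because $m\neq0$ in $K$. By Lemma \ref{vandermonde:lemma}, some linear combination $G$ of $O(r)$ dilates of $S$ satisfies
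$$G=W^{-r}+O(W^{-(d+1)r-1}).$$
All poles of $G$ have order at most $d$. As $\deg(G)\geq r>d$ and $G(\infty)=0$, one of them lies in $K^*$.

\begin{claim}
There are $\lambda,\varepsilon,\eta\in K^*$ such that $F:=\eta\,(G(W)-\varepsilon G(\lambda W))$ satisfies $F=\beta W^{-r}+O(W^{-(d+1)r-1})$ with $\beta\neq0$ and, for every pole $z\in K$ of $\varphi$, the zeros of $a+F-z$ in $K^*$ have multiplicity at most $d$.
\end{claim}
\begin{proof-claim}
Choose $\lambda$ so that no point of $K^*$ is a zero or pole of both $G(W)$ and $G(\lambda W)$. Then $R:=G(W)/G(\lambda W)$ has a pole of order at most $d$. At a zero $x\in K^*$ of $G_1:=G(W)-\varepsilon G(\lambda W)$, both summands are finite and non-zero. So the multiplicity of $x$ is its multiplicity in the fibre $R=\varepsilon$. By Lemma \ref{fibres:lemma}, this is at most $d$ for generic $\varepsilon$, and we may also require $\varepsilon\neq\lambda^r$. This gives the expansion and settles $z=a$. The function $G_1$ also has a pole of order at most $d$. For generic $\eta$, the same lemma applies to its fibres over the values $(z-a)/\eta$ with $z\neq a$.
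\end{proof-claim}

Put $f_{kr}:=\varphi(a+F)$. Its degree is $O(r)$. A pole of $f_{kr}$ in $K^*$ is either a pole of $F$ or one of the zeros in the claim, so it has order at most $d^2$. For $1\leq i\leq d$ we have $F^{-i}=\beta^{-i}W^{ir}+O(W^{-1})$. Hence the polynomial part of $f_{kr}$ is a constant plus $\sum_ic_i\beta^{-i}W^{ir}$, and it contains $W^{kr}$.

Thus Lemma \ref{cancel:lemma} applies with $J=kI$, $\kappa=d^2$ and a constant independent of $m$. It expresses $W^{kr}$, for some bounded $r\in I$, through boundedly many dilates of functions $f_{kr'}$ with bounded $r'$. Substitute $W=T^m$. Every $S(\lambda T^m)$ is a sum of $m$ functions $\varphi(\lambda'T+c)$, and the statement follows.
\end{proof}

\begin{corollary}\label{rung:corol}
Assume that $\varphi$ has a pole. For every integer $w\geq1$ there is an integer $b>w$, with $b=O(w)$, such that $T^b$ is evaluated by a network of depth $2$ with $O(b)$ edges whose output node reads $O(1)$ nodes, all of them hidden.
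\end{corollary}
\begin{proof}
Fix $i\geq1$ and $k$ with $\gamma_ic_k\neq0$, and take $m\equiv1\pmod\rho$ with $w\leq m<w+\rho$. Then $m$ is prime to $p$ and $mI_i\subseteq I_i\subseteq\scrE$. Apply Proposition \ref{powers:prop} and put $b:=kmr$.
\end{proof}

For $\varphi=1/T$, this follows from the partial fraction expansion of $1/(T^b-1)$, in the spirit of \cite{Kung}.

\subsection{Products, inverses and straight-line programs}

If $a$ is a pole of $\varphi$, write $\varphi(a+T)=u/(Tv)$ with $u$ and $Tv$ coprime polynomials. Dividing a B\'ezout identity for them by $T$, we get polynomials $h_1,h_2\in K[T]$ such that
\begin{equation}\label{bezout:eqn}
1/T=h_1(T)\,\varphi(a+T)+h_2(T).
\end{equation}

\begin{proposition}\label{product:prop}
Assume that $\varphi$ is not additive. There is a power $Q$ of $p$, equal to $1$ if $\varphi''\neq0$, such that $(X_1X_2)^Q$ is evaluable. If $\varphi$ has a pole, $Q$ can be chosen so that, in addition, $T^{-Q}$ is evaluable and every $f\in K(X_1,\ldots,X_n)$ has an evaluable power $f^{Q^e}$.
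\end{proposition}

\begin{proof}
We first look for a suitable monomial.

\begin{claim}
Some $T^j$ is evaluable, where $j\geq2$ is not a power of $p$. If $\varphi''\neq0$, we may also require $j(j-1)\neq0$ in $K$.
\end{claim}
\begin{proof-claim}
If $\varphi$ is a polynomial, take one of its monomials. If $\varphi$ has a pole and $p=1$, use Corollary \ref{rung:corol}. So assume that $\varphi$ has a pole and $p>1$. The elements of $I_i$ exceed $\rho$ and are not multiples of $\rho$, so they have a prime factor different from $p$. Proposition \ref{powers:prop} with $m=1$ and $I=I_i$ gives the first assertion.

Suppose that $\varphi''$ has a pole $a\in K$. In the principal part of $\varphi$ at $a$, choose $k$ with $kc_k\neq0$. The expansion of $\varphi''$ has a negative exponent, so $i(i+1)\gamma_i\neq0$ for some $i\geq1$. By (\ref{progressions:eqn}), Proposition \ref{powers:prop} applies with $m=1$ to both $I_i$ and $I_i+1$. It yields evaluable monomials with exponents congruent to $ki$ and $k(i+1)$ modulo $p$. These residues are distinct and non-zero, so one of them is neither $0$ nor $1$.

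Finally, suppose that $\psi:=\varphi''$ is a non-zero polynomial. It suffices to find an evaluable $\widetilde\varphi\in K(T)$ such that $\widetilde\varphi''$ has a pole in $K$. Indeed, the previous case then expresses a suitable $T^j$ by applying $\widetilde\varphi$ to non-constant functions only. Let $a$ be a pole of $\varphi$, write $\Delta_hf:=f(T+h)-f(T)$, and put
$$g:=\Delta_{t_0}\cdots\Delta_{t_d}\varphi+\lambda T,$$
with $t_0,\ldots,t_d,\lambda$ generic. Then $g$ has a pole at $a$, $g'$ has no zero at $a$, and $g''=0$ because $\deg(\psi)\leq d$. Hence $(\varphi\circ g)''=\psi(g)\,g'^2$ has a pole at $a$, unless $\psi$ is constant and $g'$ is regular at $a$. In that case take $\widetilde g:=g+\varphi(T+c)$ with $c$ generic. Then
$$(\varphi\circ\widetilde g)''=\psi\cdot\left((\widetilde g')^2+\varphi'(\widetilde g)\right).$$
The first summand is regular at $a$. The second one has a pole at $a$, since $\widetilde g$ has one and $\varphi'$, whose derivative is a non-zero constant, has a pole at infinity.
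\end{proof-claim}

The functions $(1+\alpha X_1+\beta X_2)^j$ are evaluable for all $\alpha,\beta\in K$. By interpolation, so are their coefficients with respect to $\alpha$ and $\beta$:
$$\binom j{q_1}\binom{j-q_1}{q_2}X_1^{q_1}X_2^{q_2}.$$
If $j(j-1)\neq0$ in $K$, take $q_1=q_2=1$. Otherwise, as $j$ is not a power of $p$, Lucas' theorem provides powers $q_1,q_2$ of $p$ for which both binomial numbers are non-zero in $K$. Specializing one variable generically shows that $T^{q_1}$ and $T^{q_2}$ are evaluable. Substituting $(X_1^{q_2},X_2^{q_1})$, we see that $(X_1X_2)^{Q_0}$ is evaluable, where $Q_0:=q_1q_2$. This proves the first statement.

Assume now that $\varphi$ has a pole and, without loss of generality, that $n\geq2$. Let $\scrR$ be the set of $f\in K(X_1,\ldots,X_n)$ such that $f^{Q_0^e}$ is evaluable for some $e\geq0$. By Lemma \ref{gadget:lemma}, this then holds for all larger $e$, and $\scrR$ is a $K$-algebra. It contains the variables and $\varphi(a+X_1)$, and hence $1/X_1$, by (\ref{bezout:eqn}). So $(X_1X_2)^Q$ and $T^{-Q}$ are both evaluable for $Q:=Q_0^e$ with $e$ large. Substitution in $T^{-Q}$ shows that $\scrR$ is closed under inverses. Therefore $\scrR=K(X_1,\ldots,X_n)$.
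\end{proof}

\begin{definition}[{\bf Program, layered program}]
A program is a sequence of gates. Each gate is the product of two affine forms, or the inverse of one affine form, in the variables and the earlier gates. The result is the last gate. The size is the total number of terms in the forms, and the depth is the length of the longest chain of gates. A program is layered if its gates are arranged in rounds $1,\ldots,\tau$ so that round $i$ reads no gates other than those of round $i-1$, each variable is read in only one round, and the result belongs to round $\tau$.
\end{definition}

Ordinary straight-line programs with divisions are programs in this sense, up to constant factors in size and depth.

\begin{proposition}\label{simulation:prop}
Let $\varphi$ and $Q$ be as in Proposition \ref{product:prop}. Let $\Pi$ be a layered program of size $s$ with $\tau$ rounds, without inverses if $\varphi$ is a polynomial. For an input $x$, let $\widetilde x$ be obtained by raising the coordinates read in round $i$ to the power $Q^{i-1}$. There is a network with $O(s)$ edges and depth $O(\tau)$ with the following property. For every finite set $Z$ of inputs at which $\Pi$ is defined, some instance is defined at $\widetilde x$ and outputs $\Pi(x)^{Q^\tau}$, for all $x\in Z$. If $Q=1$, the same holds for any program of depth $\tau$, and for $Z\neq\emptyset$ the instance evaluates the result of $\Pi$.
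\end{proposition}
\begin{proof}
Replace each gate by the corresponding network of Lemma \ref{gadget:lemma}, and raise the coefficients of the forms in round $i$ to the power $Q^{i-1}$. Since Frobenius is a field automorphism, induction shows that a gate of round $i$ with value $v$ is represented by a linear form with value $v^{Q^i}$. This form involves $O(1)$ nodes, because the output nodes in that lemma read no variable. So each term of $\Pi$ costs $O(1)$ edges. Each gate receives finitely many values as $x$ ranges over $Z$, and we choose its instance to be defined at them. If $Q=1$, the rounds play no role.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal:thm}]
Statement $iii)$ and the positive part of $i)$ follow from Propositions \ref{product:prop} and \ref{simulation:prop}. Conversely, a polynomial activation evaluates only polynomials. If $\varphi''=0$, the identity
$$\partial_1\partial_2\,\varphi(g)=\varphi''(g)\,\partial_1g\,\partial_2g+\varphi'(g)\,\partial_1\partial_2g$$
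shows inductively that $\partial_1\partial_2$ annihilates every node. So $X_1X_2$ is not evaluable.

For $ii)$, Corollary \ref{rung:corol} shows that $(1+\sum_i\alpha_iX_i)^b$ is evaluable in depth $2$, for all $\alpha_i\in K$ and arbitrarily large $b$. In characteristic zero these functions span $K[X_1,\ldots,X_n]$. If $f$ and $g$ are polynomials and $g$ is not constant, Identity (\ref{bezout:eqn}) gives
$$f/g=\left(f\,h_1(g)\right)\cdot\varphi(a+g)+f\,h_2(g).$$
The polynomials need depth $2$, the factor $\varphi(a+g)$ needs depth $3$, and the product needs two more layers.
\end{proof}

\begin{remark}
In characteristic $2$ every $\varphi$ satisfies $\varphi''=0$, so no rational activation evaluates $X_1X_2$. The Frobenius powers in the statements above are therefore necessary.
\end{remark}

\section{VC-dimension of networks over algebraically closed fields}\label{VC:sec}

\subsection{Upper bounds}

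We follow the usual method of bounding degrees and counting patterns (cf. \cite{GJ}, \cite{PS}). The factor $\frac12$ comes from treating the layers in pairs. We use the following result.

\begin{theorem}[\cite{RBG}]\label{RBG:thm}
Over any field, $s$ polynomials of degree at most $D$ in $N$ variables have at most $\binom{sD+N}{N}$ zero-patterns.
\end{theorem}

\begin{lemma}\label{degree:lemma}
Let $\scrN$ have at most $N$ edges and depth at most $\ell$, where $\ell\geq1$. There is a polynomial $H$ in the parameters and the variables such that $\underline a$ classifies $x$ as $1$ if and only if $H(\underline a,x)\neq0$. Its degree is at most
$$D:=\begin{cases}3d^{\ell}&\text{if $\varphi$ is a polynomial,}\\ 4\,(1+2d^2N/h)^h,\quad h:=\lceil\ell/2\rceil,&\text{if $\varphi$ has a pole.}\end{cases}$$
\end{lemma}
\begin{proof}
In the polynomial case, let $H$ be the output. A linear combination of nodes of depth at most $i$, with parameters as coefficients, has degree at most $t_i$, where $t_0=2$ and $t_i=1+dt_{i-1}$. Since $d\geq2$, we get $t_\ell\leq3d^\ell$.

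In the other case, we write each node $\nu$ as a fraction $F_\nu/G_\nu$, with $G_\nu=1$ for sources. Write the linear combination formed at $\nu$ as $U_\nu/V_\nu$, where $V_\nu$ is the product of the denominators of the nodes read by $\nu$. If $\nu$ is hidden, let $F_\nu$ and $G_\nu$ be the degree $d$ homogenizations of the numerator and denominator of $\varphi$, evaluated at $(U_\nu,V_\nu)$. By induction on the depth, $x$ is in the domain of $\underline a$ if and only if no $G_\nu$ vanishes at $(\underline a,x)$. So we can take $H:=U_{\rm out}\prod_\nu G_\nu$.

For a hidden node, put $\delta_\nu:=\max\{\deg F_\nu,\deg G_\nu\}$. For any hidden or output node $\nu$, the degrees of $U_\nu$ and $V_\nu$ are at most $2+\sum_\mu\delta_\mu$, where $\mu$ runs over the hidden nodes read by $\nu$. Let $\sigma_i$ be $2$ plus the sum of $\delta_\nu$ over the hidden nodes of depth at most $i$, so that $\sigma_{-1}=\sigma_0=2$. Then $\deg(H)\leq2\sigma_{2h}$, and hidden nodes of depth at most $i-1$ satisfy $\delta_\mu\leq d\sigma_{i-2}$. Hence a node of depth $i$ with $t$ incoming edges satisfies
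$$\delta_\nu\leq d\,(2+td\sigma_{i-2})\leq2d^2t\,\sigma_{i-2}.$$
If $N_i$ edges enter the hidden nodes of depth $i$, we conclude:
$$\sigma_{2j}\leq\sigma_{2j-2}\left(1+2d^2(N_{2j-1}+N_{2j})\right).$$
The inequality between arithmetic and geometric means gives $\sigma_{2h}\leq2(1+2d^2N/h)^h$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{VC:thm} $i)$ and $ii)$]
Assume that $x_1,\ldots,x_s$ are shattered and that $v:=s/N\geq1$. Theorem \ref{RBG:thm}, applied to the polynomials $H(\cdot,x_i)$, gives $2^s\leq(3(1+vD))^N$. Hence
\begin{equation}\label{upper:eqn}
2^v\leq6vD.
\end{equation}
As $D\to\infty$, this implies $s\leq(1+o(1))N\log_2D$. Finally, $\log_2D\sim\ell\log_2d$ in the polynomial case, and $\log_2D\sim\frac12\ell\log_2(N/\ell)$ in the other one.
\end{proof}

\subsection{Lower bounds: storing bits in roots of unity}

As in \cite{KS}, \cite{BMM} and \cite{BHLM}, one part of the input selects a parameter and another part selects one of its bits. We replace digit extraction by projection onto subgroups of prime order, a device familiar from the computation of discrete logarithms (\cite{PH}).

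\begin{lemma}\label{bits:lemma}
For every integer $\Xi\geq2$ there are a positive integer $P$, an integer $y=O(\log\Xi)$, and pairs $(e_1,g_1),\ldots,(e_B,g_B)$, with $0\leq e_j<\Xi$ and $g_j\in K[T]$ of degree less than $y$, such that
$$u\longmapsto\left(g_1(u^{e_1}),\ldots,g_B(u^{e_B})\right)$$
maps $\mu_P$ onto $\{0,1\}^B$. Moreover, $B=B(\Xi)\sim\log_2\Xi$ as $\Xi\to\infty$.
\end{lemma}
\begin{proof}
Let $y$ be the largest integer such that the product $P$ of the primes $r\leq y$, $r\neq p$, is at most $\Xi$. By the Prime Number Theorem, $y\sim\log P\sim\log\Xi$, and $P$ has $o(\log\Xi)$ prime factors. The map $u\mapsto(u^{P/r})_{r\mid P}$ is an isomorphism from $\mu_P$ onto $\prod_r\mu_r$. For each prime $r\mid P$, choose a surjection $\mu_r\to\{0,1\}^{\lfloor\log_2r\rfloor}$. Interpolate each of its coordinates by a polynomial of degree less than $r$, and pair this polynomial with the exponent $P/r$. Then $B=\sum_{r\mid P}\lfloor\log_2r\rfloor\sim\log_2\Xi$.
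\end{proof}

\begin{lemma}\label{table:lemma}
Let $y\geq2$ and let $Z\subseteq K$ be finite. There are layered programs of size $O(y)$ in variables $z,Y_1,\ldots,Y_y$ such that every $g\in K[T]$ of degree less than $y$ is computed at all $z\in Z$ for suitable values of the $Y_j$. One such program has $3$ rounds. Another one has $O(\log y)$ rounds and no inverses. Both read $z$ in round $1$.
\end{lemma}
\begin{proof}
Choose distinct $z_1,\ldots,z_y\notin Z$ and put $\lambda_j:=\prod_{i\neq j}(z_j-z_i)^{-1}$. Lagrange's formula reads
$$g(z)=\Bigl(\sum_j\frac{Y_j}{z-z_j}\Bigr)\Bigl(\sum_j\frac{\lambda_j}{z-z_j}\Bigr)^{-1},\qquad Y_j=\lambda_jg(z_j).$$
The second sum equals $\prod_j(z-z_j)^{-1}$, so it is non-zero. Round $1$ computes the $(z-z_j)^{-1}$. Round $2$ computes their products with the $Y_j$ and the inverse of the second sum. Round $3$ computes $g(z)$.

For the second program, round $i$ computes $z,z^2,\ldots,z^{2^i}$, until $2^i\geq y$. Two more rounds compute $\sum_jY_jz^{j-1}$.
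\end{proof}

\begin{proposition}\label{lower:prop}
If $\varphi$ is a non-additive polynomial, let $b:=d$ and $\delta:=1$. If $\varphi$ has a pole, let $b$ be any exponent given by Corollary \ref{rung:corol}, and let $\delta:=2$. For all $n\geq1$ and $t\geq2$, there is a network $\scrN$ with $n+O(tb)$ edges and depth $\delta t+O(\log t)$ such that
$$\dim_{VC}(\scrH(\scrN))\geq n\,B(b^t).$$
\end{proposition}

\begin{proof}
Apply Lemma \ref{bits:lemma} with $\Xi=b^t$. The network has three parts.

\emph{Selection.} The function $\varphi$ omits at most one value in $K$. So we can choose $c\in K$ such that it takes all the values in $c+\mu_P$. One hidden node with $n$ edges, and parameters $A_1,\ldots,A_n$, provides the form
$$v_0:=\varphi(A_1X_1+\cdots+A_nX_n)-c.$$
Given $u_1,\ldots,u_n\in\mu_P$, we can choose the $A_i$ so that $v_0=u_i$ at the $i$-th unit vector $\epsilon_i$.

\emph{Powers.} In both cases $T^b$ is evaluated in depth $\delta$ with $O(b)$ edges, as a linear combination of $O(1)$ hidden nodes. Replacing $T$ by $\lambda T$ with $\lambda$ generic, and rescaling the output, we may assume that the domain contains $\mu_P$. A chain of $t-1$ copies produces $v_i:=v_0^{b^i}$ for $0\leq i<t$. Each $v_i$ is a linear form in $O(1)$ nodes. Hence the chain has $O(tb)$ edges, and it adds at most $\delta t$ to the depth.

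\emph{Reading.} Consider the following layered program in $v_0,\ldots,v_{t-1}$ and new variables $Y$. It applies in parallel a polynomial of degree less than $b$ to each $v_i$. It multiplies the results along a binary tree, padded with factors $1$. Then it applies a polynomial of degree less than $y$ to the product. All these polynomials are specified by separate groups of variables $Y$, by means of Lemma \ref{table:lemma} with $Z=\mu_P$. We use the first program of that lemma if $\varphi$ has a pole, and the second one otherwise.

Since $y=O(t\log b)$, the size is $O(tb)$. The number of rounds is $O(\log t)$ in both cases, because $b=d$ is constant in the polynomial case. For $1\leq j\leq B$, write $e_j=\sum_{i<t}e_{j,i}b^i$ in base $b$. Let $Y^{(j)}$ be the values that specify the polynomials $T^{e_{j,i}}$ and $g_j$. For $v_0\in\mu_P$ and $Y=Y^{(j)}$, the program is defined and returns $g_j(v_0^{e_j})\in\{0,1\}$.

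Convert this program into a network by Proposition \ref{simulation:prop}, applied to the finitely many inputs just described. The $v_i$ are read in round $1$, so they need no Frobenius power and can be replaced by the forms of the second part. This multiplies the number of edges of the third part by $O(1)$. The values $0$ and $1$ are fixed by Frobenius. Hence the whole network outputs $g_j(u_i^{e_j})$ at the point $(\epsilon_i,\widetilde{Y}^{(j)})$. These $nB$ points do not depend on $u_1,\ldots,u_n$. By Lemma \ref{bits:lemma}, every pattern of zeros and ones occurs on them.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{VC:thm} $i)$ and $ii)$]
In the polynomial case, Proposition \ref{lower:prop} allows $t=\ell-O(\log\ell)$ and $n=N-O(\ell)$. Then $nB(d^t)\sim N\ell\log_2d$.

If $\varphi$ has a pole, apply Corollary \ref{rung:corol} with $w:=\lfloor(N/\ell)/\log(N/\ell)\rfloor$. Then $\ell b=o(N)$ and $\log_2b\sim\log_2(N/\ell)$. We may take $t=\ell/2-O(\log\ell)$ and $n=N-O(\ell b)$. This gives $nB(b^t)\sim\frac12N\ell\log_2(N/\ell)$.
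\end{proof}

\subsection{The case of additive activation functions}

Here no product is available, and we use the trace of a finite field instead.

\begin{proof}[Proof of Theorem \ref{VC:thm} $iii)$]
Write $\varphi_1:=\varphi-\varphi(0)=\sum_{i\in I}\beta_iT^{q^i}$ with all $\beta_i\neq0$, and put $e:=\max I=\log_qd$. The maximality of $q$ gives $\gcd(I)=1$.

A network with $N$ edges reads at most $N$ variables. All its outputs lie in the span of $1$ and the $X_i^{q^j}$ with $0\leq j\leq e\ell$. If $s$ points are shattered, then for each of them there is an output that is non-zero at that point and zero at the others. These $s$ outputs are linearly independent, so $s\leq N(e\ell+1)+1$.

For the lower bound, one node with $n$ edges provides $u:=\varphi_1(\sum_iA_iX_i)$. For $i\in I$, the power $T^{q^i}$ costs one layer and $O(1)$ edges, by Lemma \ref{vandermonde:lemma}. Since $\gcd(I)=1$, there is a constant $j_0$ such that $j_0,\ldots,j_0+e-1$ are sums of elements of $I$. Compute the corresponding powers $u^{q^j}$ and raise each of them repeatedly to the power $q^e$. Within depth $\ell$, and with $O(\ell)$ further edges, we obtain $u^{q^j}$ for $j_0\leq j<j_0+t$, where $t=e\ell-O(1)$. So the output can be $R(u)^{q^{j_0}}$ for any $R=\sum_{j<t}r_jT^{q^j}\in K[T]$.

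As $\varphi_1$ has finite kernel, the $\F_q$-linear map $z\mapsto\varphi_1(\lambda z)$ is injective on $\F_{q^t}$ for generic $\lambda$. Its image has $q^t$ elements, so no non-zero $R$ as above vanishes on it. Comparing dimensions, every $\F_q$-linear map from this image to $K$ is given by some $R$. Choose $R$ with $R(\varphi_1(\lambda z))=\Tr(z)$, the trace from $\F_{q^t}$ to $\F_q$.

Let $\xi_1,\ldots,\xi_t$ be a basis of $\F_{q^t}$ over $\F_q$, and take $A_i=\lambda z_i$ with $z_i\in\F_{q^t}$. The output at $\xi_j\epsilon_i$ is $\Tr(z_i\xi_j)$. The trace form is non-degenerate, so these values can be prescribed arbitrarily in $\{0,1\}$. Thus $nt$ points are shattered, and we may take $n=N-O(\ell)$.
\end{proof}

\begin{remark}\label{conventions:rmk}
In \cite{PS} the output node also applies $\varphi$. Theorem \ref{VC:thm} holds for that convention too. Such a network becomes one of ours after adding one edge. Conversely, our networks take values in $\{0,1\}$ on the shattered sets. So we may append a node $\varphi(\alpha+(\beta-\alpha)T)$, where $\alpha\in K$ is a zero or a pole of $\varphi$ and $\beta$ is neither. Note also that our constructions use about $N$ variables. We make no claim about the leading term when their number is fixed.
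\end{remark}

\subsection{Consequences for the Erzeugungsgrad and for avoiding divisions}

\begin{proof}[Proof of Corollary \ref{grad:corol}]
Put $s:=\VC_\varphi(N,\ell)$. By Lemma \ref{degree:lemma}, $V$ is the complement of the hypersurface $H=0$, so $\grad(V)\leq D$. Theorem \ref{VC:thm} then gives
$$\dim(\Omega)\log_2(\grad(V))\leq N\log_2D=(1+o(1))\,s.$$
Conversely, the bound $2^s\leq(1+s\grad(V))^{\dim(\Omega)}$ of \cite{PS} gives
$$s\leq\dim(\Omega)\log_2(\grad(V))+N\log_2(2s).$$
The last term is $o(s)$, since $\log s=O(\log\ell+\log(N/\ell))=o(\ell\log(N/\ell))$.
\end{proof}

\begin{remark}
Subsection 5.5 of \cite{PS} replaces a rational activation by $T^2$, at the price of more edges and a logarithmic factor in depth. Some such loss is necessary, even if only the classifiers are to be reproduced. By (\ref{upper:eqn}), a network with a fixed polynomial activation, $N'$ edges and depth $\ell'\geq1$ has VC-dimension $O(N'\ell')$. Suppose that it realizes all the classifiers of an extremal network in Theorem \ref{VC:thm} $i)$. Then $N'\ell'$ is at least a constant multiple of $N\ell\log(N/\ell)$.
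\end{remark}

\end{document}
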